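# From Trade-off to Frontier: Optimal Stability and Plasticity in Convex Online Continual Learning with Budgeted Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

In Online Continual Learning (OCL), a single model must predict incoming data well and stay accurate on past data, with little computation per step. We determine, up to logarithmic factors, how far these goals are compatible for convex Lipschitz losses on bounded Euclidean domains of unrestricted dimension. The stream of $T$ losses is arbitrary but fixed in advance. The learner may evaluate $B$ subgradients of past losses per round, where $3\le B\le\sqrt T$. We measure plasticity by regret, and forgetting by the excess total loss on past data relative to joint training. Among learners with regret at most $R$, where $R\ge3\sqrt T$, the optimal peak forgetting is

$$\widetilde\Theta\Big((T^2/B)^{1/3}+T/\sqrt{BR}\Big).$$

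The optimal time-averaged forgetting is $\widetilde\Theta((T^2/B)^{1/3})$, regardless of $R$. In this setting, the stability–plasticity dilemma therefore comes from limited computation and shows only in transients. The lower bounds hold for all randomized first-order learners. The upper bounds come from two gradient-only optimizers that gate replay using gradients at interpolated models. In contrast, constant-parameter SGD, SGD+EMA and SPIN-SGD with one uniform replay sample per round suffer linear worst-case forgetting whenever they are tuned for $O(\sqrt T)$ regret.

## 1 Introduction

A model deployed on a non-stationary stream is judged both on the next example and on the examples it has already seen [2]. Replaying old data helps with the second goal, but computation limits how much can be replayed [3]. Even with replay, performance on old data can drop sharply when a new task starts. This *stability gap* [4] persists when all past data are available [5].

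Wu, Wang and Lin [1] argue that the optimizer should be designed for this tension. Their optimizer, SPIN, couples a fast and a slow sequence and evaluates gradients between them. It improves many OCL methods empirically and has $\widetilde O(\sqrt T)$ regret on convex losses. However, plain SGD has the same regret rate, and regret does not bound forgetting. This leaves a basic question open: *with a given replay budget, which combinations of plasticity and stability can an optimizer achieve, and is a dedicated optimizer needed to reach them?*

We answer it for convex Lipschitz losses, streams fixed in advance, and $B\le\sqrt T$ replay gradients per round. Our contributions are as follows.

(1) We prove that every learner with dimension-free regret $R$ and peak forgetting $S$ satisfies $BRS^2=\Omega(T^2)$ and $BS^3=\Omega(T^2)$. The second bound also holds for average forgetting. Both allow unlimited storage.

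(2) We introduce GRIP (**G**ated **R**eplay by **I**nter**P**olation). For $B\ge3$, its two-sequence form has expected regret at most $\sqrt T+1$ and near-optimal average forgetting. Its cascade form keeps $O(\log T)$ models and attains the entire frontier for peak forgetting, up to logarithms.

(3) We separate these optimizers from constant-parameter SGD, SGD+EMA and SPIN-SGD with one uniform replay sample per round.

The table gives the worst-case rates for a constant budget. Each forgetting column is optimized separately.

| Learner | Regret | Peak forgetting | Average forgetting |
|---|---|---|---|
| Optimizers in contribution (3) | $O(\sqrt T)$ | $\Omega(T)$ | $\Omega(T)$ |
| Best possible | $O(\sqrt T)$ | $\widetilde\Theta(T^{3/4})$ | $\widetilde\Theta(T^{2/3})$ |
| Best possible | $O(T^{2/3})$ | $\widetilde\Theta(T^{2/3})$ | $\widetilde\Theta(T^{2/3})$ |

## 2 Related Work

**Theory of Continual Learning.** Forgetting has been bounded for particular algorithms, including sequential least squares [6] and single-pass SGD [7]. Shah et al. [8] obtain a tunable stability–plasticity trade-off for a drift-plus-penalty method, with bounds that depend on task variation. Demidovich and Richtárik [9] prove matching bounds under a call budget for drifting regression. Their bounds concern current prediction within a specified class of optimizers. Chen et al. [10] prove memory lower bounds. To our knowledge, the joint frontier of regret, forgetting and replay computation has not been characterized before.

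**Staying Close to Joint Training.** The closest formulation is continual finite-sum minimization [11]. It asks for a near-minimizer of every prefix of a smooth, strongly convex stream, without requiring low regret. If stability is the only goal, the exponent $2/3$ follows from the usual balance between drift and optimization error [12]. Follow-the-Regularized-Leader (FTRL) has both regret and forgetting $O(\sqrt T)$, but it solves a regularized problem over the whole past in each round. Approximate versions are analyzed in [13]. Our results show that $\widetilde\Theta(\sqrt T)$ calls per round are necessary and sufficient to match these two guarantees up to logarithms.

**Techniques.** Taking a corrective step only when a constraint is violated goes back to Polyak [14], and a related use in online learning appears in [15]. Our comparator argument adapts be-the-leader [16], and our soft gate resembles the Prod update of [17]. We also use gradients at random points of a segment [18], multilevel telescoping [19], and comparison with earlier iterates to control the last one [20]. The lower bound builds on hidden-sign constructions [21, 22].

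## 3 Preliminaries

**Online Continual Learning Setting.** Let $\mathcal X\subset\mathbb R^d$ be compact and convex with diameter at most $1$, and let $\Pi$ be the Euclidean projection onto it. The stream consists of convex losses $f_1,\dots,f_T$, fixed in advance. Each comes with a subgradient selection satisfying $\|\nabla f_t\|\le1$. For diameter $D$ and gradient bound $G$, regret and forgetting scale by $GD$.

The learner knows $T$. In round $t$ it deploys $\theta_t\in\mathcal X$ and observes $f_t(\theta_t)$ and $\nabla f_t(\theta_t)$. It then makes at most $B$ adaptive *replay calls* and chooses $\theta_{t+1}$. A call returns $(f_i(x),\nabla f_i(x))$ for any chosen $i\le t$ and $x\in\mathcal X$.

**Plasticity and Stability.** Write $F_t=\sum_{i\le t}f_i$ and $F_t^\star=\min_{\mathcal X}F_t$. Define

$$\mathrm{Reg}=\sum_{t=1}^Tf_t(\theta_t)-F_T^\star,\qquad \mathrm{Gap}_t=F_t(\theta_{t+1})-F_t^\star .$$

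A learner's *regret*, *peak forgetting* and *average forgetting* are

$$R=\sup\mathbb E\,\mathrm{Reg},\qquad S=\sup\max_t\mathbb E\,\mathrm{Gap}_t,\qquad \bar S=\sup\frac1T\sum_t\mathbb E\,\mathrm{Gap}_t .$$

The suprema range over dimensions, domains and streams. The quantity $S$ captures the stability gap, while $\bar S$ is a loss analogue of averaged anytime accuracy.

Let $\Gamma_t(x)=(F_t(x)-F_t^\star)/T\in[0,1]$. This function is $1$-Lipschitz. Both $\Gamma_t(x)$ and $\Gamma_t(x)-\Gamma_t(y)$ change by at most $1/T$ per round.

**Replay Sampling.** A *draw* for round $t$ is an independent random loss $h\in\{0,f_1,\dots,f_t\}$ whose mean $\Psi_t$ satisfies

$$|\Psi_t(x)-\Psi_t(y)-\Gamma_t(x)+\Gamma_t(y)|\le\gamma\qquad\text{for all }x,y\in\mathcal X. \tag{1}$$

Here $\gamma$ is the replay step size. By default we pick $I$ uniformly from $[T]$ and take $h=f_I$ if $I\le t$, and $h=0$ otherwise. The left side of (1) is then zero. The slack allows the small buffers of Section 5.

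**Interpolated Gradients.** For a draw $h$ and an independent $U$ uniform on $[0,1]$, let

$$\mathrm{Probe}(x,y)=\big\langle\nabla h\big(y+U(x-y)\big),\,x-y\big\rangle .$$

A probe costs one call and has magnitude at most $\|x-y\|$. Integrating along the segment shows that its mean is $\Psi_t(x)-\Psi_t(y)$.

## 4 Method

Sections 4.1 and 4.2 present the two forms of GRIP. Section 4.3 gives the principle they share, and Section 4.4 states their guarantees and the matching lower bounds.

### 4.1 The GRIP Optimizer

Large replay steps repair forgetting quickly, but their noise increases regret. GRIP takes such steps only when the deployed model $\theta$ appears worse on the past than a reference model $\omega$ trained by replay alone.

For $B\ge3$, set

$$b=\lfloor B/3\rfloor,\quad \pi=\min\Big\{1,\frac{\ln T}{b}\Big\},\quad \gamma=\max\Big\{T^{-1/2},\Big(\frac{\pi\ln T}{T}\Big)^{1/3}\Big\},\quad a_0=\frac1{BT^2}.$$

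Initialize $\omega=\theta$, the gate $a=a_0$, and the inverse step size $\lambda=\sqrt T$. Round $t$ starts with the *plastic step*

$$\theta\leftarrow\Pi\big(\theta-\nabla f_t(\theta)/\lambda\big). \tag{2}$$

It continues with *ticks* of three calls each. A tick computes $z=\mathrm{Probe}(\theta,\omega)-5\gamma$, draws $h$ and $h'$, and updates simultaneously

$$\begin{aligned}
\theta&\leftarrow\Pi(\theta-\gamma a\nabla h(\theta)), &\quad \omega&\leftarrow\Pi(\omega-\gamma\nabla h'(\omega)),\\
a&\leftarrow\min\{1,\,a(1+\gamma z)+a_0\}, & \lambda&\leftarrow\min\{\gamma T,\,\lambda(1+\gamma^2a)\}.
\end{aligned}$$

After each tick, an independent coin ends the round with probability $\pi$. The round ends in any case after $b$ ticks.

### 4.2 The GRIP Cascade

To control peaks, the gate needs the current value of $\Gamma_t(\theta)$ to accuracy about $\gamma$. A direct estimate takes $\gamma^{-2}$ calls, and the model can cross the domain in that time. The cascade compares checkpoints at all dyadic time scales instead. Recent checkpoints are close together, so comparing them takes few probes.

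Fix an integer $J\ge0$, a constant $\lambda$, and a failure probability $\delta$. Put

$$N=2^J,\quad\gamma=N^{-1/2},\quad\rho=\frac{J+3}B,\quad L=16+\ln\frac{B^2T^2}\delta,\quad A=40(J+1)^2L .$$

Each round starts with (2). The replay calls of all rounds are listed consecutively and cut into ticks of $J+3$ calls. Tick $k=0,1,\dots$ starts in round $t_k=\lfloor k\rho\rfloor+1$ and uses draws for that round.

Let $x_k$ be the model at the start of tick $k$, with $x_k=x_0$ for $k<0$. The first call of the tick moves the model to $\Pi(x_k-\gamma a_k\nabla h_k(x_k))$. The other calls serve levels $j=0,\dots,J$. Level $j$ divides the ticks into blocks $[p,p+2^j)$, where $p$ is a multiple of $2^j$.

- **Level $j<J$.** Each tick of the block computes $\mathrm{Probe}(x_p,x_{p'})$, where $p'$ is the largest multiple of $2^{j+1}$ strictly below $p$.
- **Level $J$.** The block starts from $\omega_p=x_p$. Tick $i$ computes $\mathrm{Probe}(x_p,\omega_i)$ and sets $\omega_{i+1}=\Pi(\omega_i-\gamma\nabla h_i'(\omega_i))$.

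A block outputs the average of its probes. Let $V_k$ be the sum, over all levels, of the output of the last block completed before tick $k$. A level with no completed block contributes zero. The gate is

$$a_k=\mathbf 1[V_k\ge6A\gamma].$$

It suffices to store the starting models of the current and previous block at each level.

### 4.3 A Unified View

A replay step from a poor model moves toward every near-minimizer of the past, on average. The final comparator need not be such a point. The next result shows that it can be replaced, at no cost, by a sequence of points that are.

**Proposition 1 (Regret under Gated Replay).** *Suppose each round consists of (2) followed by replay steps. Replay step $k$ occurs in round $t_k$ and moves $x_k$ to $\Pi(x_k-\gamma a_k\nabla h_k(x_k))$, with $a_k\in[0,1]$. Suppose $\lambda$ starts at $\lambda_0\le\gamma T$ and changes only at replay steps, with*

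$$\lambda_k\le\lambda_{k+1}\le\min\{\gamma T,\lambda_k(1+\gamma^2a_k)\}.$$

*Then there is a sequence $u_1,\dots,u_T$, depending only on the stream and $\gamma$, that changes at most $1/\gamma$ times and satisfies $\Gamma_t(u_t)\le\gamma$ and*

$$\mathrm{Reg}\le\frac{\lambda_0}2+\frac T{2\lambda_0}-\gamma\sum_k\lambda_ka_k(Y_k-\gamma),\qquad Y_k=h_k(x_k)-h_k(u_{t_k}).$$

By (1), the conditional mean of $Y_k$ is at least $\Gamma_{t_k}(x_k)-2\gamma$. Replay therefore adds nothing to the expected regret bound while the normalized gap exceeds $3\gamma$.

### 4.4 Theoretical Analysis

Below, $c$, $C$ and $T_0$ denote positive absolute constants, and $T\ge T_0$. All proofs are in Appendix A.

**Theorem 1 (Average Forgetting).** *For $3\le B\le\sqrt T$, GRIP satisfies*

$$R\le\sqrt T+1,\qquad \bar S\le C\,(T^2\ln^2T/B)^{1/3}.$$

**Theorem 2 (Peak Forgetting).** *Let $1\le B\le\sqrt T$, $\delta\in(0,1)$ and $(T^2/B)^{1/3}\le\Sigma\le T$. There is a gradient-only learner with budget $B$ and $O(\log T)$ stored models such that, on every stream, with probability at least $1-\delta$,*

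$$\mathrm{Reg}\le2\max\Big\{\sqrt T,\frac{T^2}{B\Sigma^2}\Big\},\qquad \max_t\mathrm{Gap}_t\le C\,\Sigma\,(\ln T)^{5/2}\ln\frac T\delta .$$

The learner is the GRIP cascade, except when $\Sigma$ is so close to $T$ that online gradient descent suffices.

**Theorem 3 (Lower Bounds).** *For $1\le B\le\sqrt T$, every randomized learner with budget $B$ satisfies*

$$R\ge\sqrt{T/8},\qquad S\ge\bar S\ge c\,(T^2/B)^{1/3},\qquad BRS^2\ge c\,T^2 .$$

**Corollary 1 (The Frontier).** *Let $3\le B\le\sqrt T$ and $R\ge3\sqrt T$. Among learners with budget $B$ and regret at most $R$, the optimal peak forgetting is $\widetilde\Theta\big((T^2/B)^{1/3}+T/\sqrt{BR}\big)$. The optimal average forgetting is $\widetilde\Theta\big((T^2/B)^{1/3}\big)$.*

*Proof.* Theorem 3 gives the lower bounds, and Theorem 1 gives the upper bound on the average. For the peak, apply Theorem 2 with $\delta=1/T$ and $\Sigma=\max\{(T^2/B)^{1/3},\,T\sqrt{3/(BR)}\}$. Regret and gaps never exceed $T$, so the failure event adds at most $1$ to their expectations. ∎

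## 5 Further Analysis

**Q1: Can a generic optimizer with experience replay reach the frontier?**

Consider SPIN-SGD [1] with one replay index $I_t$ per round, drawn uniformly from $[t]$:

$$\begin{aligned}
x_t&=(1-\beta)\phi_t+\beta\theta_t,\\
\phi_{t+1}&=\Pi\big(\phi_t-\eta_1\nabla f_t(x_t)-\eta_2\nabla f_{I_t}(x_t)\big),\\
\theta_{t+1}&=\theta_t+\alpha(\phi_{t+1}-\theta_t).
\end{aligned} \tag{3}$$

The parameters $\alpha,\beta\in[0,1]$ and $\eta_1,\eta_2\ge0$ are constant in time but may depend on $T$. Setting $\alpha=1$ gives SGD. Setting $\beta=0$ gives SGD with an exponential moving average (EMA).

**Theorem 4 (Separation).** *Run (3) on $\mathcal X=[0,1]$ from $\phi_1=\theta_1=0$. Suppose $\sqrt T\le R\le cT^{2/3}$ and $\mathbb E\,\mathrm{Reg}\le R$ on every stream of linear losses. Then some such stream has $\frac1T\sum_t\mathbb E\,\mathrm{Gap}_t\ge cT^2/R^2$.*

At $R=O(\sqrt T)$ the forgetting is linear, compared with $\widetilde O(T^{2/3})$ for GRIP. This worst-case statement does not conflict with the benchmark gains reported in [1].

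**Q2: Would exact gradients of the whole past remove the dilemma?**

No. The proof of Theorem 3 is unchanged if each call returns the values and subgradients of all past losses at the queried point. This agrees with the observation that the stability gap survives joint training [5].

**Q3: Must the whole stream be stored?**

For linear predictors, a small buffer suffices.

**Proposition 2 (Bounded Buffer).** *Suppose $f_t(x)=\ell_t(\langle b_t,x\rangle)$, where $\ell_t$ is convex and $1$-Lipschitz and $\|b_t\|\le1$. For $\gamma,\delta\in(0,1]$, a random buffer of $O(\gamma^{-2}\ln(T/\delta))$ losses provides draws satisfying (1) for all $t$, with probability at least $1-\delta$.*

Theorems 1 and 2 then apply conditionally on the buffer. For example, with a constant budget, regret $O(\sqrt T)$ and peak forgetting $\widetilde O(T^{3/4})$ need only $\widetilde O(\sqrt T)$ stored examples.

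## 6 Conclusion and Limitations

For convex Lipschitz streams and replay budgets $3\le B\le\sqrt T$, we have characterized the stability–plasticity frontier up to logarithms. Optimal regret is compatible with near-optimal average forgetting. It forces peak forgetting of order $T^{3/4}/\sqrt B$, which falls to the level of FTRL at $B=\sqrt T$. Gated replay attains both rates.

**Limitations:** The lower bounds on forgetting in Theorem 3 use a nonsmooth loss in dimension polynomial in $T$. The frontier may be more favorable under bounded smoothness or in fixed dimension. We assume convexity, a known horizon and a stream fixed in advance. The constants of the cascade are not optimized, and we report no experiments.

## A Proofs

We repeatedly use the subgradient inequality. For any loss $h$, step size $s\ge0$ and points $x,u\in\mathcal X$,

$$\|\Pi(x-s\nabla h(x))-u\|^2\le\|x-u\|^2-2s\big(h(x)-h(u)\big)+s^2. \tag{4}$$

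### A.1 Proof of Proposition 1 (Regret under Gated Replay)

**1. The Comparator Sequence.** Let $u_T$ minimize $F_T$. For $t=T-1,\dots,1$, keep $u_t=u_{t+1}$ if $\Gamma_t(u_{t+1})\le\gamma$. Otherwise let $u_t$ minimize $F_t$. If the sequence changes $\nu$ times, then

$$\sum_tf_t(u_t)=F_T^\star-\sum_{t<T}\big(F_t(u_{t+1})-F_t(u_t)\big)\le F_T^\star-\nu\gamma T. \tag{5}$$

The left side is at least $\sum_t(f_t(u_T)-1)=F_T^\star-T$. Hence $\nu\le1/\gamma$.

**2. The Potential.** During round $t$, let $\Phi=\frac\lambda2\|\theta-u_t\|^2$. It is nonnegative and starts at most $\lambda_0/2$. By (4), a plastic step increases $\Phi$ by at most $f_t(u_t)-f_t(\theta_t)+1/(2\lambda_0)$.

Replay step $k$ increases $\Phi$ by at most $-\gamma\lambda_ka_kY_k+\gamma^2\lambda_ka_k/2$. The accompanying change of $\lambda$ adds at most $\gamma^2\lambda_ka_k/2$. A change of comparator adds at most $\gamma T/2$. Summing these increments and applying (5) proves the claim. ∎

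### A.2 Proof of Theorem 1 (Average Forgetting)

For large $T$ we have $\gamma\le1/5$. Let $M$ be the total number of ticks, so that $M\le BT/3$ and $\mathbb EM\le T/\pi$. Let $(x_k,\omega_k,a_k,\lambda_k)$ be the state before tick $k$. Put $v_k=\Gamma_{t_k}(x_k)$ and $e_k=\Gamma_{t_k}(\omega_k)$.

Whether tick $k$ occurs, its round and its state are all determined before its draws. Write $\mathbb E_k$ for expectation conditional on the history up to that point. By (1),

$$v_k-e_k-6\gamma\le\mathbb E_kz_k\le v_k-4\gamma,\qquad \mathbb E_kY_k\ge v_k-2\gamma,\qquad |z_k|\le2. \tag{6}$$

**1. Regret.** Since $a_{k+1}\le1$, the updates give

$$\lambda_{k+1}a_{k+1}-\lambda_ka_k\le\gamma\lambda_ka_k(z_k+\gamma)+\lambda_ka_0 .$$

Summing yields $\gamma\sum_k\lambda_ka_k(z_k+\gamma)\ge-(M+1)Ta_0\ge-1$. By (6), $\mathbb E_k(Y_k-\gamma)\ge\mathbb E_k(z_k+\gamma)$. Proposition 1 now gives $\mathbb E\,\mathrm{Reg}\le\sqrt T+1$.

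**2. The Reference Model.** Sum (4) for $\omega_k$ against $u_{t_k}$. Each comparator change costs at most $1$, so

$$2\gamma\,\mathbb E\sum_k(e_k-2\gamma)\le1+1/\gamma+\gamma^2\mathbb EM .$$

Thus $\mathbb E\sum_ke_k\le\gamma^{-2}+\frac52\gamma\,\mathbb EM$.

**3. The Closed Part of the Gate.** The function $\varphi(a)=\ln a-a$ increases on $(0,1]$ and has its global maximum at $1$. Using $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, we obtain

$$\varphi(a_{k+1})\ge\varphi\big(a_k(1+\gamma z_k)\big)\ge\varphi(a_k)+\gamma(1-a_k)z_k-4\gamma^2 .$$

The total increase of $\varphi$ is at most $\ln(1/a_0)$. By (6),

$$\mathbb E\sum_k(1-a_k)v_k\le\mathbb E\sum_ke_k+10\gamma\,\mathbb EM+\gamma^{-1}\ln(1/a_0).$$

**4. The Open Part of the Gate.** Consider first the ticks with $\lambda_k<\gamma T$. All but the last multiply $\lambda$ by $1+\gamma^2a_k\ge e^{\gamma^2a_k/2}$. Over these ticks,

$$\sum a_kv_k\le\sum a_k\le1+\gamma^{-2}\ln T.$$

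Once $\lambda=\gamma T$, the remaining plastic steps have total length at most $1/\gamma$. They increase the squared distance to the comparator by at most $2/\gamma$ in total. Summing (4) over the ticks with $\lambda_k=\gamma T$ gives

$$2\gamma\,\mathbb E\sum a_k(v_k-2\gamma)\le1+3/\gamma+\gamma^2\mathbb EM .$$

These ticks therefore contribute at most $2\gamma^{-2}+\frac52\gamma\,\mathbb EM$ to $\mathbb E\sum_ka_kv_k$.

**5. Final Bound.** Steps 2–4 give $\mathbb E\sum_kv_k\le15\gamma T/\pi+C\gamma^{-2}\ln T$.

If tick $k$ ends round $t$, then $\Gamma_t(\theta_{t+1})\le v_k+\gamma$. The coin tossed after tick $k$ is independent of the history. All $b$ coins of a round fail with probability $(1-\pi)^b\le1/T$. Therefore

$$\frac1T\sum_t\mathbb E\,\mathrm{Gap}_t=\sum_t\mathbb E\,\Gamma_t(\theta_{t+1})\le\gamma T+1+\pi\,\mathbb E\sum_kv_k=O(\gamma T),$$

where we used $\gamma^3T\ge\pi\ln T$. For $B\le\sqrt T$, we have $\gamma T=O((T^2\ln^2T/B)^{1/3})$. ∎

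### A.3 Proof of Theorem 2 (Peak Forgetting)

**1. Parameters.** Let $\ell=3+\log_2T$. Let $J$ be the largest integer with $\gamma=2^{-J/2}\ge\sqrt\ell\,\Sigma/T$. If $J<0$, use online gradient descent, for which $\mathrm{Reg}\le\sqrt T$ and $\mathrm{Gap}_t\le T\le\sqrt\ell\,\Sigma$.

Otherwise run the cascade with $\lambda=\max\{\sqrt T,\,T^2/(B\Sigma^2)\}$. The hypotheses imply $\Sigma\ge\sqrt T$ and $\lambda\le\Sigma$. Hence $J+3\le\ell$ and

$$\max\{1/\gamma,\ \rho/\gamma^2\}\le\lambda\le\gamma T .$$

Write $\Gamma^k=\Gamma_{t_k}$ and $\Psi^k=\Psi_{t_k}$, and fix a minimizer $x_k^\star$ of $\Gamma^k$. If $|i-k|\le2N$, then $|t_i-t_k|\le2N\rho+1\le3\gamma T$. In that case,

$$|\Gamma^i(x)-\Gamma^k(x)|\le3\gamma,\qquad|\Psi^i(x)-\Psi^i(y)-\Gamma^k(x)+\Gamma^k(y)|\le4\gamma. \tag{7}$$

For $1\le n\le N$, the plastic steps between $x_p$ and $x_{p+n}$ have total length at most

$$(n\rho+1)/\lambda\le n\gamma^2+\gamma\le2\gamma\sqrt n. \tag{8}$$

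In particular, $\|x_{i+1}-x_i\|\le3\gamma$.

Set $K=40(J+1)\sqrt L$ and $H=K\sqrt L$. Then $A=(J+1)H$ and $K^2=40A$.

**2. Concentration.** Let $Z_1,\dots,Z_n$ be adapted, with predictable bounds $|Z_i|\le r_i$, and fix $r>0$. Apply the Azuma–Hoeffding inequality to $Z_i\mathbf 1[r_i\le r]$. With probability at least $1-2e^{-L}$,

$$\max_ir_i\le r\quad\Longrightarrow\quad\Big|\sum_i\big(Z_i-\mathbb E[Z_i\mid\text{past}]\big)\Big|\le r\sqrt{2nL}. \tag{9}$$

We require (9) for the following sums. In each, $r_i$ is the distance between the two points being compared.

- For all $p<k$: the terms $a_i(h_i(x_i)-h_i(x_p))$ for $p\le i<k$, with $r=K\gamma\sqrt{k-p}$.
- For all $k\ge N$: the terms $a_i(h_i(x_i)-h_i(x_k^\star))$ for $k-N\le i<k$, with $r=1$.
- For every completed block: its probes, with $r=K\gamma2^{(j+1)/2}$ at level $j<J$ and $r=1$ at level $J$.
- For all $k\ge N$: the terms $h_i'(\omega_i)-h_i'(x_k^\star)$ over the last level-$J$ block completed before $k$, with $r=1$.

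Let $\mu_k$ be the conditional mean of the variable $Y_k\in[-1,1]$ from Proposition 1. Hoeffding's lemma with parameter $L\gamma$, followed by Markov's inequality, shows that with probability at least $1-e^{-L}$,

$$\sum_ka_kY_k\ge\sum_ka_k(\mu_k-L\gamma/2)-1/\gamma. \tag{10}$$

There are at most $5B^2T^2$ listed sums. All these events therefore hold together with probability at least $1-\delta$, and we assume them from now on.

**3. A Window Inequality.** Let $1\le n=k-p\le N$. Suppose $\|x_i-y\|\le r$ for $p\le i<k$, where $r\ge\gamma$, and suppose the corresponding sum is listed above.

Between $x_i$ and $x_{i+1}$, the replay step has length at most $\gamma$, and the plastic steps have total length $s\le2\gamma$. Those plastic steps increase the squared distance to $y$ by at most $s(2r+4\gamma)\le6rs$. Combining (4), (7), (8) and (9), and using $12+2\sqrt{2L}\le6\sqrt L$, gives

$$\|x_k-y\|^2+2\gamma\sum_{i=p}^{k-1}a_i\big(\Gamma^k(x_i)-\Gamma^k(y)\big)\le\|x_p-y\|^2+9n\gamma^2+6r\gamma\sqrt{nL}. \tag{11}$$

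We use two cases.

- For $y=x_p$ and $r=K\gamma\sqrt n$, the right side is at most $7Hn\gamma^2$.
- For $y=x_k^\star$, $n=N$ and $r=1$, it is at most $10+6\sqrt L$.

**4. Induction.** We prove three claims together by induction on $k$.

- **(I)** $\|x_k-x_p\|\le K\gamma\sqrt{k-p}$ for all $p\le k$.
- **(II)** $|V_k-\Gamma^k(x_k)|\le3A\gamma$.
- **(III)** $\Gamma^k(x_k)\le16A\gamma$.

They hold at $k=0$, because $V_0=0$ and $\Gamma^0\le1/T\le\gamma$. Let $k\ge1$, and assume them at all earlier ticks.

*Proof of (I).* It suffices to treat $0\le p<k$. The claim is trivial if $n=k-p\ge N$. Otherwise, the earlier instances of (I) allow us to apply (11) with $y=x_p$. By (III) at $p$ and (7), $\Gamma^k(x_p)\le(16A+3)\gamma$. Hence

$$\|x_k-x_p\|^2\le(32A+6+7H)n\gamma^2\le40An\gamma^2=K^2\gamma^2n .$$

*Proof of (II).* Put $p_j=2^j(\lfloor k/2^j\rfloor-1)$. When $p_j\ge0$, it is the start of the last completed block at level $j$. We have $p_0=k-1$ and $k-p_j<2N$. Also, $p_{j+1}$ is the largest multiple of $2^{j+1}$ strictly below $p_j$. We compare $V_k$ term by term with

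$$\Gamma^k(x_{k-1})=\sum_{j<J}\big(\Gamma^k(x_{p_j})-\Gamma^k(x_{p_{j+1}})\big)+\Gamma^k(x_{p_J}).$$

Consider a level $j<J$. If $p_j<0$, both the term and its estimate are zero. Otherwise (I), (9) and (7) bound the error by $2H\gamma+4\gamma\le3H\gamma$.

Now consider level $J$. If $p_J<0$, then $k<N$ and the error is $\Gamma^k(x_0)\le t_k/T\le2\gamma$. Otherwise the output is within $(4+\sqrt{2L})\gamma$ of

$$\Gamma^k(x_{p_J})-\frac1N\sum_i\Gamma^k(\omega_i).$$

Summing (4) over the block gives $\frac1N\sum_i(h_i'(\omega_i)-h_i'(x_k^\star))\le\gamma$. By (9) and (7),

$$0\le\frac1N\sum_i\Gamma^k(\omega_i)\le(5+\sqrt{2L})\gamma .$$

The error at level $J$ is thus at most $(9+2\sqrt{2L})\gamma$. Replacing $x_{k-1}$ by $x_k$ adds $3\gamma$, and these two errors total at most $3H\gamma$. The overall error is at most $3(J+1)H\gamma=3A\gamma$.

*Proof of (III).* Write $v_i=\Gamma^k(x_i)$. Let $s$ be the smallest integer in $[\max\{0,k-N\},k]$ such that $a_i=1$ for all $s\le i<k$. Since $a_0=0$, we have $s\ge1$.

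If $s=k-N$, then (11) with $y=x_k^\star$ gives $\min_{s\le i<k}v_i\le(5+3\sqrt L)\gamma$.

If $s>k-N$, then $a_{s-1}=0$. Claim (II) gives $\Gamma^{s-1}(x_{s-1})\le9A\gamma$, and so $v_s\le(9A+6)\gamma$. This finishes the proof when $s=k$.

We may therefore assume that $s<k$ and $\min_{s\le i<k}v_i\le(9A+6)\gamma$. For $0\le j\le J$, define

$$m_j=\min\{v_i:\ \max\{s,k-2^j\}\le i<k\}.$$

Then $m_0=v_{k-1}$ and $m_J\le(9A+6)\gamma$.

Suppose $m_{j+1}<m_j$, and let $p$ attain $m_{j+1}$. Then $p\ge s$ and $2^j<k-p\le2^{j+1}$. In (11) with $y=x_p$, every gate equals $1$ and every summand is nonnegative. The last $2^j$ summands are each at least $m_j-m_{j+1}$. It follows that $m_j-m_{j+1}\le7H\gamma$. Summing over $j$,

$$v_k\le m_0+3\gamma\le(9A+9+7JH)\gamma\le16A\gamma .$$

**5. Final Bound.** Fix a round $t$, and let $k$ be the last tick with $t_k\le t$. Then $t-t_k\le\rho+1$ and $\|\theta_{t+1}-x_k\|\le3\gamma$. By (III), $\mathrm{Gap}_t\le(16A+6)\gamma T$. Since $\gamma T\le\sqrt{2\ell}\,\Sigma$, this is the claimed bound on the gap.

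If $a_k=1$, then (II) gives $\mu_k\ge(3A-2)\gamma\ge\gamma+L\gamma/2$. By (10), $\sum_ka_k(Y_k-\gamma)\ge-1/\gamma$. Proposition 1 yields

$$\mathrm{Reg}\le\frac\lambda2+\frac T{2\lambda}+\lambda\le2\lambda .\qquad∎$$

### A.4 Proof of Theorem 3 (Lower Bounds)

The regret bound is classical. On $[-\frac12,\frac12]$, take $f_t(x)=\xi_tx$ with independent uniform signs $\xi_t$. By Khintchine's inequality, the expected regret is $\frac12\mathbb E|\sum_t\xi_t|\ge\sqrt{T/8}$.

For the other bounds, we construct an old task with too many hidden constraints to learn in advance. A new task then makes a random group of them relevant. Worst-case guarantees also hold on average over such random streams.

**1. The Old Task.** Fix an integer $w\ge1$. Put $n=\lfloor T/2\rfloor$, $m=48Bw$ and $\varepsilon=m^{-1/2}$. Let $\mathcal X$ be the ball of radius $1/2$ about the origin, with coordinates $x_{j,i}$ for $j\in[T]$ and $0\le i\le m$. For independent uniform signs $\sigma_{j,i}$, define

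$$P(x)=\max\Big\{0,\ \max_{j\in[T],\,i\in[m]}\tfrac12\big(\varepsilon x_{j,0}+\sigma_{j,i}x_{j,i}\big)\Big\}.$$

Let $u^j$ have coordinates $u^j_{j,0}=1/4$ and $u^j_{j,i}=-\varepsilon\sigma_{j,i}/4$, and zeros elsewhere. Then $u^j\in\mathcal X$ and $P(u^j)=0$.

To answer a call at $x$, scan the pairs $(j,i)$ in decreasing order of $\varepsilon x_{j,0}+|x_{j,i}|$, breaking ties lexicographically. Read each sign, and stop at the first pair with $\sigma_{j,i}x_{j,i}\ge0$ or at the end of the list. No unscanned term exceeds the term at which the scan stopped, so the scanned terms determine $P(x)$. Return the gradient of the first scanned maximizer if $P(x)>0$, and zero otherwise.

This defines a fixed subgradient selection of norm at most $1$. Each newly read sign stops the scan with conditional probability at least $1/2$. A call therefore reads at most two new signs in expectation. The unread signs remain independent and uniform.

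**2. Episodes.** The stream starts with $n$ copies of $P$. An *episode* then picks a fresh uniform $j\in[T]$. It presents the loss $-x_{j,0}$ for $w$ rounds, followed by $+x_{j,0}$ for $w$ rounds. Completed episodes cancel in $F_t$.

Consider the time $t$ after $s\in\{0,\dots,w\}$ rounds of an episode. Let $\theta=\theta_{t+1}$ and $y=\theta_{j,0}$. Let $\mathcal H$ record the learner's random seed, the episode indices up to and including $j$, and all signs read so far. Then $\theta$ is determined by $\mathcal H$.

At most $2BT$ calls to $P$ precede the episode, and they are independent of $j$. In expectation, they read at most $4B$ signs of group $j$. The episode has read at most $2Bw$ more in expectation. The total is at most $6Bw=m/8$. By Markov's inequality, the event $\mathcal G$ that group $j$ has an unread sign has probability at least $7/8$.

On $\mathcal G$, an unread sign satisfies $\sigma_{j,i}\theta_{j,i}\ge0$ with conditional probability at least $1/2$. Hence $\mathbb E[P(\theta)\mid\mathcal H]\ge\varepsilon y_+/4$ on $\mathcal G$, where $y_+=\max\{y,0\}$. Comparison with $u^j$ gives

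$$\mathrm{Gap}_t\ge nP(\theta)-sy+s/4 .$$

The gap is also always nonnegative. Consequently, whenever $n\varepsilon\ge8w$,

$$\mathbb E\,\mathrm{Gap}_t\ge\frac{n\varepsilon}8\,\mathbb E[y_+\mathbf 1_{\mathcal G}]+\frac{7s}{32}. \tag{12}$$

The condition $n\varepsilon\ge8w$ is equivalent to $3072Bw^3\le n^2$, and it implies $w\le T/16$.

**3. Average Forgetting.** Take $w=\lfloor(n^2/(3072B))^{1/3}\rfloor$, which is at least $1$ for large $T$. Use as many complete episodes as fit, followed by zero losses. There are at least $T/(8w)$ episodes. By (12), each contributes at least $7w^2/64$ to $\sum_t\mathbb E\,\mathrm{Gap}_t$. Thus

$$\bar S\ge7w/512\ge c\,(T^2/B)^{1/3}.$$

**4. The Trade-off.** Now take $w=\lfloor8R\rfloor+1\le9R$. If $n\varepsilon<8w$, then $BR^3=\Omega(T^2)$. Step 3 gives $BS^3=\Omega(T^2)$, and together these imply $BRS^2=\Omega(T^2)$.

Otherwise, present only the first half of one episode, followed by zero losses. Let $y_s$ be the value of $y$ after $s$ rounds of the episode. Since $y_s\le1/2$, inequality (12) gives

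$$\mathbb Ey_s\le\frac{8S}{n\varepsilon}+\frac1{16}.$$

Comparing with $u^j$ and using $P\ge0$,

$$\frac w8>R\ge\sum_{s=0}^{w-1}\Big(\frac14-\mathbb Ey_s\Big)\ge w\Big(\frac3{16}-\frac{8S}{n\varepsilon}\Big).$$

Hence $S>n\varepsilon/128$. Since $\varepsilon^{-2}=48Bw\le432BR$, we conclude that $BRS^2=\Omega(T^2)$. ∎

### A.5 Proof of Theorem 4 (Separation)

Write $f_t(x)=g_tx$ with $|g_t|\le1$. The parameter $\beta$ then has no effect, and

$$\phi_{t+1}=\Pi(\phi_t+Z_t),\qquad Z_t=-\eta_1g_t-\eta_2g_{I_t}.$$

Put $\eta=\eta_1+\eta_2$, $n=\lfloor T/2\rfloor$ and $w=\lceil4R\rceil$. Note that $|Z_t|\le\eta$. By taking $c$ small, we may assume that $R^3/T^2$ and $w/T$ are below any required absolute constant.

**1. Low Regret Requires Fast Movement.** Let $g_t=-1$ for $n<t\le n+w$, and $g_t=0$ otherwise. The regret bound forces $\mathbb E\theta_t\ge3/4$ for some $t$ in this interval. There, $\theta_t\le\alpha w$ and $\mathbb E\theta_t\le\mathbb E\phi_t\le\eta_1w+\eta_2w^2/n$. Hence

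$$\alpha w\ge\tfrac34,\qquad\eta_1w+\eta_2w^2/n\ge\tfrac34. \tag{13}$$

On any stream, $\phi_{t+1}-\theta_t=(\theta_{t+1}-\theta_t)/\alpha$. Summing over an interval $\mathcal I$, and using $1/\alpha+2\le2w$, gives

$$\min\Big\{\sum_{\mathcal I}\theta_t,\ \sum_{\mathcal I}\theta_{t+1}\Big\}\ge\sum_{\mathcal I}\phi_t-2w. \tag{14}$$

**2. Low Regret Requires Small Steps.** We claim that $\eta\le CR/T$. Since $R\ge\sqrt T$, we may assume $\eta\ge400/\sqrt T$.

Take $g_t=\mu+\xi_t/2$, with independent uniform signs $\xi_t$ and $\mu=\min\{\eta,1\}/200$. Comparison with $0$ gives $R\ge\mu\sum_t\mathbb E\theta_t$.

Suppose first that $\eta\ge1/4$. With probability at least $1/4$ we have $\xi_t=\xi_{I_t}=-1$, and then $Z_t\ge1/16$. Thus $\mathbb E\phi_{t+1}\ge1/64$.

Suppose next that $\eta<1/4$. Given the past, $\xi_t=\xi_{I_t}$ with probability at least $1/2$, and then $|Z_t|\ge\eta/4$. Also, $\mathbb E[Z_t\mid\text{past}]=-\eta\mu-\frac{\eta_2}{2t}\sum_{i<t}\xi_i$. Therefore

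$$\mathbb E[Z_t^2\mid\text{past}]\ge\frac{\eta^2}{32},\qquad\mathbb E\big|\mathbb E[Z_t\mid\text{past}]\big|\le\eta\mu+\frac\eta{2\sqrt t}.$$

Define $q$ by $q(0)=0$ and

$$q'(y)=\begin{cases}1+y,&-1\le y\le\frac12,\\3(1-y),&\frac12\le y\le1,\\0,&y\ge1.\end{cases}$$

Then $q(1)=1$, $0\le q'\le3/2$, and $q(\Pi(y))\ge q(y)$ for $y\ge-1$. We have $q''=1$ below $1/2$ and $q''\ge-3$ almost everywhere. A second-order expansion gives

$$\mathbb E[q(\phi_{t+1})-q(\phi_t)]\ge\frac{\eta^2}{128}-\frac{3\eta}{4\sqrt t}-2\eta^2\,\mathbb P(\phi_t>\tfrac14).$$

Summing over $t$, and using $\eta\sqrt T\ge400$, yields $\sum_t\mathbb P(\phi_t>\frac14)\ge T/512$.

In both cases $\sum_t\mathbb E\phi_t\ge T/2048$. By (14), $R\ge\mu T/4096$. Since $R/T$ is small, the claim follows.

**3. These Parameters Force Forgetting.** Step 2 gives $\eta_2w^2/n\le3/8$, so (13) implies $\eta_1\ge3/(8w)$. It follows that $\eta^2/\eta_1=O(R^3/T^2)$, which we may assume is at most $1/4$. It also follows that, for a small absolute constant $c_1$, the number $\mu=c_1T/R^2\le1$ satisfies $\eta_2\mu\le\eta_1/2$.

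Take $g_t=\mu$ for $t\le n$. Then alternate runs of $-1$ and runs of $+1$, each of length $W=20w$, starting with $-1$. Since $R^3/T^2$ is small, $W\le\mu n/2$. For $t\ge n$, the sum $\sum_{i\le t}g_i$ therefore lies in $[\mu n/2,\mu n]$. In particular,

$$\mathrm{Gap}_t\ge\tfrac12\mu n\,\theta_{t+1}.$$

During a negative run, $\mathbb E[Z_t\mid\text{past}]\ge\eta_1-\eta_2\mu\ge\eta_1/2$. With $d_t=1-\phi_t$, this gives

$$\mathbb Ed_{t+1}^2\le\mathbb Ed_t^2-\eta_1\mathbb Ed_t+\eta^2 .$$

Summing over the run yields $\sum\mathbb Ed_t\le3w+W/4$. By (14), $\sum\mathbb E\theta_{t+1}\ge3W/4-5w=W/2$.

There are at least $T/(8W)$ complete negative runs. The average expected gap is thus at least $\mu n/32=\Omega(T^2/R^2)$. ∎

### A.6 Proof of Proposition 2 (Bounded Buffer)

Let $q=\lfloor c\gamma^2T/\ln(T/\delta)\rfloor$. If $q\le1$, store the whole stream. Otherwise divide the stream into consecutive groups of $q$ rounds, and store one independent uniformly chosen loss from each complete group. A draw returns the stored loss of each completed group with probability $q/T$, and returns zero with the remaining probability.

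Subtract from every loss its value at a fixed point of $\mathcal X$. This leaves (1) unchanged and bounds every loss by $1$ in absolute value. Let $h_1,h_2,\dots$ be the stored losses, and set

$$D_m=\sup_{x\in\mathcal X}\Big|\sum_{i\le m}\big(h_i(x)-\mathbb Eh_i(x)\big)\Big| .$$

Symmetrization and the contraction inequality [23] each cost a factor of $2$. They bound $\mathbb ED_m$ by four times the expected norm of a Rademacher sum of $m$ vectors of norm at most $1$. Hence $\mathbb ED_m\le4\sqrt m$.

Changing one stored loss changes $D_m$ by at most $2$. By McDiarmid's inequality and a union bound, with probability at least $1-\delta$,

$$D_m\le4\sqrt m+\sqrt{2m\ln(T/\delta)}\qquad\text{for all }m\le T/q .$$

The left side of (1) is at most $(2qD_{\lfloor t/q\rfloor}+q)/T$, where the last term accounts for the unfinished group. This is $O(\sqrt{q\ln(T/\delta)/T})$, which is at most $\gamma$ for small $c$. ∎
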